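\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,fullpage,amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\q}{\mathbf{q}}
\newcommand{\Qual}{\mathtt{Qual}}
\newcommand{\Cov}{\mathtt{Cov}}
\newcommand{\qOPT}{\mathtt{qOPT}}
\newcommand{\cOPT}{\mathtt{cOPT}}
\newcommand{\PoA}{\mathtt{PoA}}
\newcommand{\eps}{\varepsilon}

\title{Harmonic Rewards for Crowdsourcing Reviews:\\ Sharper Quality and Coverage Guarantees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Blockchain treasuries pay members of their community to review funding proposals. The reviewers have private costs and limited time, and they decide for themselves what to write. Birmpas, Kovalchuk, Lazos and Oliynykov modelled this process as a contest. For one proposal, with good reviews of quality $1$ and excellent reviews of quality $\alpha\ge2$, they gave a mechanism that always has pure Nash equilibria and whose Price of Anarchy for total quality is at most $4$, up to an additive term of $6\alpha$. In the same setting we obtain the factor
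\[
2-\frac{\alpha-1}{\alpha^2+\alpha-1},
\]
with an additive term smaller than $\alpha$. This factor is optimal among deterministic anonymous mechanisms in which no reviewer's payment rises when a rival's quality rises. No deterministic mechanism at all has a factor below $2-1/\alpha$. Our mechanism has pure equilibria for any number of proposals and quality levels.

We also improve the guarantee for the number of proposals that receive a review, when reviews have a single quality. The known factor of $3$ with twice the budget becomes $2$ with any strict increase of the budget. Among rules that pay according to the number of reviewers of a proposal, we find the exact optimum for every budget multiplier up to $7$, and its limit $e/(e-1)$.
\end{abstract}

\section{Introduction}

Several cryptocurrencies keep a treasury and let their users vote on which projects it should fund. Few voters can study hundreds of proposals, so part of the treasury is spent on reviews. In the rounds of Cardano's Project Catalyst described by Birmpas, Kovalchuk, Lazos and Oliynykov~\cite{BKLO}, anyone could review any proposal. Accepted reviews were graded as `good' or `excellent', and the reward of each proposal was divided among its reviewers in proportion to these grades.

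Such a platform cannot run a procurement auction. Its reviewers are pseudonymous and cannot be held to a bid, so it can only announce how finished reviews will be paid. The model of~\cite{BKLO} captures this restriction, and compares the equilibria of a reward scheme with a planner who knows all costs and buys reviews at cost. That paper proves constant guarantees for proportional rewards in two scenarios. It asks whether they extend to richer strategy sets, and whether other payment schemes do better. We address both questions.

\subsection{Contributions}

We introduce the \emph{harmonic mechanism}. It is deterministic and anonymous, it respects the budget of each proposal, and it has pure Nash equilibria for every number of proposals, set of quality levels and time limit (Theorem~\ref{thm:pne}). Our guarantees for the two scenarios of~\cite{BKLO} are as follows.

\begin{itemize}
\item The first scenario (Section~\ref{sec:quality}) has one proposal, qualities $\{0,1,\alpha\}$ for an integer $\alpha\ge2$, and effort proportional to quality. Theorem~2 of~\cite{BKLO} gives a factor of $4$, up to an additive term of $6\alpha$. Our main result is that, for every time limit, the total quality $x$ at any pure equilibrium of the harmonic mechanism and the optimal quality $\qOPT$ satisfy
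\[
\qOPT\le R\,x+(R-1)\alpha,\qquad R=2-\frac{\alpha-1}{\alpha^2+\alpha-1}
\]
(Theorem~\ref{thm:main}). No deterministic, anonymous and monotone mechanism has a smaller factor, whatever its additive term (Theorem~\ref{thm:lower}). Here monotone means that a payment does not rise when a rival's quality rises. Arbitrary deterministic mechanisms could improve on $R$ by less than $2/\alpha^2$ (Proposition~\ref{prop:all}).

\item The second scenario (Section~\ref{sec:coverage}) has many proposals and qualities $\{0,1\}$, and the mechanism may spend $k$ times the planner's budget. Theorem~4 of~\cite{BKLO} gives a coverage factor of $3$ for $k=2$. Among rules that pay according to the number of reviewers of a proposal, we show that the optimal factor is
\[
\begin{array}{c|c|c|c|c}
k=1&1<k\le3&3<k\le5&5<k\le7&k\to\infty\\ \hline
\infty&2&5/3&8/5&e/(e-1)
\end{array}
\]
(Theorems~\ref{thm:cov} and~\ref{thm:covlower}). The rules that attain these values differ from the harmonic mechanism.
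\end{itemize}

Section~\ref{sec:general} extends the quality analysis to arbitrary sets of levels. The factor is at most $2$ for one proposal and any time limit. When the time limit is at least the total budget, a factor generalizing $R$ holds for any number of proposals, with an additive term for each proposal.

\subsection{Related Work}

The closest work after~\cite{BKLO} is that of Anagnostides et al.~\cite{comp} on compensation design. For agents who either contribute or stay out, and a monotone submodular objective, they give a cost-oblivious rule with Price of Anarchy $2+o(1)$ in large markets. They also prove that no deterministic rule beats $2$ in that model, even for additive objectives. For combinatorial actions their guarantees are logarithmic and use randomization. Our main theorem shows that, with costs linear in quality, one intermediate level suffices to go below $2$ deterministically. Our quality lower bounds follow their plan of fixing an equilibrium and then changing the costs so that it survives.

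Other work on the review game concerns existence and computation. Mavronicolas and Spirakis~\cite{MS} give an exact potential for one proposal when a payment depends only on the chosen quality and on how many agents chose it. They also show that proportional rewards can fail to have a pure equilibrium. Bichler, Ghosh and Sahitaj~\cite{BGS} study the computation of mixed equilibria in discrete Tullock contests.

Paying less for later units of work is an idea from budget feasible mechanism design~\cite{Singer}. Anari, Goel and Nikzad~\cite{AGN} use it to obtain a truthful $(1-1/e)$-approximation in large markets, with divisible items or randomized rounding. Our scores are a discrete counterpart of their prices. For equally spaced levels, the resulting constant is the one known from online $b$-matching~\cite{KP}. Amanatidis et al.~\cite{AKMST} study truthful mechanisms with several levels of service. These procurement mechanisms collect bids, which ours cannot do.

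Finally, we use tools from utility design. The harmonic potential goes back to Rosenthal~\cite{Ros}, and paying marginal contributions to a potential goes back to Hart and Mas-Colell~\cite{HM}. Our coverage rules are truncations of the rule of Gairing~\cite{Gai}, which gives the factor $e/(e-1)$ in covering games without costs. The shortest truncation is the marginal contribution rule of Vetta~\cite{Vet}. What we add is an integrality argument that removes the loss due to private costs, together with matching lower bounds on the budget.

\section{Preliminaries}

We use the model of~\cite{BKLO}. There are $n$ agents, $m$ proposals and a budget $B$, of which each proposal receives $\beta=B/m$. The possible qualities are integers $0=a_0<a_1<\dots<a_L=Q$, where $0$ stands for no review. Agent $i$ has a private \emph{skill} $s_{ij}>0$ for proposal $j$, and a review of quality $q_{ij}$ costs her $s_{ij}q_{ij}$. This is the linear effort function used in the theorems of~\cite{BKLO}. Her strategies are the vectors $(q_{i1},\dots,q_{im})$ that meet the time limit
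\begin{equation}\label{eq:time}
\sum_j s_{ij}q_{ij}\le T.
\end{equation}

A mechanism maps each profile $\q$ to payments $p_{ij}(\q)\ge0$, such that $p_{ij}(\q)=0$ when $q_{ij}=0$, and $\sum_i p_{ij}(\q)\le\beta$ for every $j$. All mechanisms in this paper are deterministic. They may depend on $n,m,B,T$ and the levels, but not on the skills. The utility of agent $i$ is $\sum_j(p_{ij}(\q)-s_{ij}q_{ij})$. An \emph{equilibrium} always means a pure Nash equilibrium. Since an agent may write nothing, utilities at an equilibrium are non-negative.

A mechanism is \emph{anonymous} if permuting the agents' strategies permutes their payments in the same way. It is \emph{monotone} if an agent's payment never increases when another agent raises a quality. The \emph{proportional mechanism} of~\cite{BKLO} pays $\beta q_{ij}/\sum_{i'}q_{i'j}$, and its \emph{modified} version for qualities $\{0,1,\alpha\}$ adds $\sqrt\alpha$ to the denominator. Both are anonymous and monotone.

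\subsection{Objectives}

The \emph{quality} of a profile is $\Qual(\q)=\sum_{i,j}q_{ij}$. Its \emph{coverage} $\Cov(\q)$ is the number of proposals with at least one review. We write $\qOPT$ and $\cOPT$ for their maxima over the profiles that satisfy~\eqref{eq:time} for every $i$ and $\sum_i s_{ij}q_{ij}\le\beta$ for every $j$.

\subsection{Price of Anarchy}

Fix the quality levels and constants $\rho\ge1$ and $c\ge0$. A mechanism for one proposal has \emph{Price of Anarchy (PoA) at most $\rho$, up to an additive term $c$}, if for all $n,\beta,T$ and all skills an equilibrium exists, and every equilibrium $\q$ satisfies
\[
\qOPT\le\rho\cdot\Qual(\q)+c.
\]

\paragraph{Resource Augmentation.}
For coverage, the mechanism may pay up to $k\beta$ per proposal, where $k\ge1$, while $\cOPT$ is still computed with $\beta$. We write $\PoA_k$ for the least $\rho\in[1,\infty]$ such that $\cOPT\le\rho\cdot\Cov(\q)$ at every equilibrium of every instance, with $\PoA_k=\infty$ if no finite $\rho$ works.

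\subsection{The Harmonic Mechanism}

Let $h:[0,\infty)\to\mathbb R$ be the continuous function with $h(0)=0$ and slope $1/t$ on $(t-1,t)$ for each integer $t\ge1$. It is increasing and concave, and it interpolates the harmonic numbers.

Each quality $a$ has a \emph{score} $g(a)$, where $g$ is strictly increasing and $g(0)=0$. Put $G=g(Q)$, $z_{ij}=g(q_{ij})/G\in[0,1]$ and $Z_j=\sum_i z_{ij}$. The \emph{harmonic mechanism} pays
\begin{equation}\label{eq:pay}
p_{ij}(\q)=\beta\,\bigl(h(Z_j)-h(Z_j-z_{ij})\bigr).
\end{equation}
It is anonymous, and it is monotone because $h$ is concave. For qualities $\{0,1\}$ it equals the proportional mechanism. The first part of the next lemma shows that it stays within budget. The second bounds the reward for improving a review.

\begin{lemma}\label{lem:h}
\begin{enumerate}
\item[(a)] If $z_1,\dots,z_n\in[0,1]$ have sum $Z$, then $\sum_i\bigl(h(Z)-h(Z-z_i)\bigr)\le1$.
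\item[(b)] If $Z\ge0$ and $\delta\in[0,1]$, then $h(Z+\delta)-h(Z)\ge\delta/(Z+1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) If $Z\le1$, the sum equals $Z$. Otherwise write $Z=t+\lambda$ with an integer $t\ge1$ and $\lambda\in(0,1]$. Then
\[
h(Z)-h(Z-z_i)=\frac{z_i}{t+1}+\frac{(z_i-\lambda)^+}{t(t+1)}.
\]
We claim that $\sum_i(z_i-\lambda)^+\le t(1-\lambda)$. If at most $t$ terms are positive, this follows from $z_i\le1$. If at least $t+1$ are positive, their sum is at most $Z-(t+1)\lambda=t(1-\lambda)$. Hence the total is at most $\frac{t+\lambda}{t+1}+\frac{1-\lambda}{t+1}=1$.

(b) Write $Z=t+\lambda$ with an integer $t\ge0$ and $\lambda\in[0,1)$. By convexity of the reciprocal,
\[
h(Z+1)-h(Z)=\frac{1-\lambda}{t+1}+\frac{\lambda}{t+2}\ge\frac1{Z+1}.
\]
Concavity of $h$ gives $h(Z+\delta)-h(Z)\ge\delta\,(h(Z+1)-h(Z))$.
\end{proof}

\subsection{The Choice of the Scores}\label{sec:scores}

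We give the later units of quality a smaller score than the first. Agents with low costs still supply these units, and the money saved attracts agents with higher costs. Let $w_\ell=a_\ell-a_{\ell-1}$, and define
\[
\Lambda_\ell=\prod_{t=1}^{\ell}\Bigl(1+\frac{w_t}{Q}\Bigr),\qquad
R=\frac{\Lambda_L}{\Lambda_L-1},\qquad
\theta_\ell=R-(R-1)\Lambda_{\ell-1},\qquad
g(a_\ell)=\sum_{t=1}^{\ell}w_t\theta_t .
\]
Since $\Lambda_L\ge1+\sum_t w_t/Q=2$, we have $1<R\le2$. Also $1=\theta_1>\theta_2>\dots>\theta_{L+1}=0$, so $g$ is strictly increasing and $g(a)\le a$. We use these scores from now on.

\begin{lemma}\label{lem:scores}
For $0\le\ell\le L$ we have $g(a_\ell)+Q(1-\theta_{\ell+1})=R\,a_\ell$. In particular, $G=(R-1)Q$.
\end{lemma}

\begin{proof}
Both sides vanish at $\ell=0$. From $\ell-1$ to $\ell$, the left side grows by
\[
w_\ell\theta_\ell+Q(\theta_\ell-\theta_{\ell+1})=w_\ell\theta_\ell+(R-1)\Lambda_{\ell-1}w_\ell=R\,w_\ell.\qedhere
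\]
\end{proof}

For the qualities $\{0,1,\alpha\}$, writing $\theta=\theta_2$, the definitions give
\begin{equation}\label{eq:three}
R=\frac{2\alpha^2+\alpha-1}{\alpha^2+\alpha-1},\qquad
\theta=\frac{\alpha^2-1}{\alpha^2+\alpha-1},\qquad
g(1)=1,\qquad g(\alpha)=\frac{\alpha^3}{\alpha^2+\alpha-1}.
\end{equation}
The Project Catalyst round examined in~\cite{BKLO} used $\alpha=3$. For this value, an excellent review has score $27/11$ and $R=20/11$.

\section{A Single Proposal: The Quality Objective}\label{sec:quality}

Our main setting has one proposal and qualities $\{0,1,\alpha\}$ with $\alpha\ge2$. We call a review of quality $1$ \emph{good} and one of quality $\alpha$ \emph{excellent}. When there is one proposal we drop the index $j$.

\subsection{Existence of Pure Nash Equilibria}

Existence holds in the full model, so we state it there.

\begin{theorem}\label{thm:pne}
For any number of proposals, any quality levels and any time limit, the harmonic mechanism induces an exact potential game. In particular, it always has an equilibrium.
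\end{theorem}

\begin{proof}
Let $\Phi(\q)=\beta\sum_j h(Z_j)-\sum_{i,j}s_{ij}q_{ij}$. The term $h(Z_j-z_{ij})$ in~\eqref{eq:pay} does not depend on the strategy of agent $i$. Hence a deviation by $i$ changes her utility and $\Phi$ by the same amount. Each strategy set is finite, non-empty and independent of the other agents' choices. A maximizer of $\Phi$ over their product is therefore an equilibrium.
\end{proof}

\subsection{Quality Approximation Guarantees}

The following lemma holds for one proposal and arbitrary levels. Fix an equilibrium $\q$ of the harmonic mechanism and a profile $\q^*$ attaining $\qOPT$. Define a price and, for each agent, a charge:
\[
\pi=\frac{\beta}{G+\sum_i g(q_i)},\qquad
C_i=g(q_i)+q_i^*\Bigl(1-\frac{s_i}{\pi}\Bigr).
\]
Call an agent $i$ with $q_i=a_\ell$ \emph{blocked} if $\ell<L$ and $s_ia_{\ell+1}>T$.

\begin{lemma}\label{lem:charge}
We have $\qOPT\le G+\sum_iC_i$. Moreover, for an agent $i$ with $q_i=a_\ell$:
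\begin{enumerate}
\item[(a)] if she is not blocked, then $s_i\ge\pi\theta_{\ell+1}$ and $C_i\le R\,q_i$;
\item[(b)] if she is blocked, then $q_i^*\le q_i$ and $C_i\le2q_i$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $\sum_i s_iq_i^*\le\beta$,
\[
\qOPT=\sum_iq_i^*\le\frac\beta\pi+\sum_iq_i^*\Bigl(1-\frac{s_i}{\pi}\Bigr)=G+\sum_iC_i .
\]

(a) For $\ell=L$ the bound on $s_i$ is trivial. For $\ell<L$ the agent may move to $a_{\ell+1}$, at an extra cost of $s_iw_{\ell+1}$. This raises $Z$ by $\delta=w_{\ell+1}\theta_{\ell+1}/G\le1$. By Lemma~\ref{lem:h}(b), her payment rises by at least $\beta\delta/(Z+1)=\pi w_{\ell+1}\theta_{\ell+1}$. The move is not profitable, so $s_i\ge\pi\theta_{\ell+1}$. As $q_i^*\le Q$ and $\theta_{\ell+1}\le1$, Lemma~\ref{lem:scores} gives
\[
C_i\le g(a_\ell)+Q(1-\theta_{\ell+1})=R\,q_i.
\]

(b) The optimum also obeys the time limit, so $q_i^*\le q_i$. Hence $C_i\le g(q_i)+q_i\le2q_i$.
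\end{proof}

It remains to handle the blocked agents. With three levels they cause no loss. Either their costs are a substantial fraction of the price, or everyone already does as much as time allows.

\begin{theorem}\label{thm:main}
For one proposal, qualities $\{0,1,\alpha\}$ with $\alpha\ge2$, and any time limit, the harmonic mechanism has PoA at most
\[
R=2-\frac{\alpha-1}{\alpha^2+\alpha-1},
\]
up to the additive term $(R-1)\alpha<\alpha$.
\end{theorem}

\begin{proof}
Equilibria exist by Theorem~\ref{thm:pne}. Fix one and use the notation above. From~\eqref{eq:three},
\begin{equation}\label{eq:gaps}
R-\Bigl(2-\frac1\alpha\Bigr)=\frac{2\alpha-1}{\alpha(\alpha^2+\alpha-1)}>0,
\qquad
\alpha\theta-1=\frac{\alpha(\alpha-2)(\alpha+1)+1}{\alpha^2+\alpha-1}>0.
\end{equation}

\paragraph{Case 1: $\pi\le T$.}
A blocked agent with $q_i=0$ has $C_i=0$. A blocked agent with $q_i=1$ has $q_i^*\le1$ and $s_i>T/\alpha\ge\pi/\alpha$, so $C_i\le2-1/\alpha\le R$. With Lemma~\ref{lem:charge}(a), this gives $C_i\le R\,q_i$ for every agent. Therefore $\qOPT\le R\cdot\Qual(\q)+G$, and $G=(R-1)\alpha$.

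\paragraph{Case 2: $\pi>T$.}
By Lemma~\ref{lem:charge}(a), an unblocked agent with $q_i=0$ would satisfy $T\ge s_i\ge\pi$. An unblocked agent with $q_i=1$ would satisfy $T\ge\alpha s_i\ge\alpha\theta\pi>\pi$. Both are impossible, so every agent is blocked or writes an excellent review. Thus $q_i^*\le q_i$ for all $i$, and $\qOPT\le\Qual(\q)$.
\end{proof}

\begin{remark}
A sharper analysis of the mechanisms of~\cite{BKLO} cannot give a factor below $2$. Let $T=\beta$ and $M\ge2$. Take $M$ agents with a tiny skill who write excellent reviews, and $\alpha M$ agents with skill $\beta/(\alpha M)$ who write nothing. Under either proportional mechanism, the payment of an agent in the first group strictly increases with her quality, and an entrant would be paid less than her cost. This is therefore an equilibrium of quality $\alpha M$, whereas $\qOPT\ge2\alpha M-1$.
\end{remark}

\subsection{Tightness of the Guarantee}

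We now show that $R$ cannot be improved by other scores, or by prices that react to the numbers of good and excellent reviews in any monotone way.

\begin{theorem}\label{thm:lower}
Consider one proposal and qualities $\{0,1,\alpha\}$ with $\alpha\ge2$. If an anonymous and monotone mechanism has PoA at most $\rho$ up to some additive term, then $\rho\ge R$.
\end{theorem}

\begin{proof}
For an integer $M\ge1$, and with $\theta$ as in~\eqref{eq:three}, let
\[
N=(2\alpha-1)M,\quad x_0=(\alpha^2+\alpha-1)M,\quad
\beta=N+\alpha(\alpha-1)\theta M,\quad \eps=\frac{\theta}{\alpha N}.
\]
Direct substitution gives
\begin{equation}\label{eq:id}
\begin{gathered}
Rx_0=(\alpha+1)N=\alpha^2M+x_0,\qquad (2-R)x_0=(\alpha-1)M,\\
(2\alpha-1)\theta=(\alpha-1)R,\qquad \beta-\theta x_0=(1-\theta)N\ge0.
\end{gathered}
\end{equation}
Take $\alpha M$ \emph{cheap} agents with skill $\eps$, $(\alpha-1)M$ \emph{medium} agents with skill $\theta$, and $\lceil\beta/\theta\rceil$ \emph{expensive} agents with skill $\beta+1$. Let $T=\alpha(\beta+1)$, so that the time limit never binds.

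Let $\q$ be an equilibrium, of quality $x$. We will change the skills so that $\q$ remains an equilibrium and
\begin{equation}\label{eq:goal}
\qOPT\ge Rx-2 .
\end{equation}
The cheap agents will keep their skill, so that also $\qOPT\ge\alpha^2M$. This proves the theorem. Indeed, $\qOPT\le\rho x+c$ then forces $x\to\infty$ as $M\to\infty$, while~\eqref{eq:goal} gives $(R-\rho)x\le c+2$.

The expensive agents write nothing in $\q$. Let $n_1$ and $n_\alpha$ be the numbers of good and excellent reviews, and put $z=n_\alpha-\alpha M$. Since $n_1+n_\alpha\le N$,
\begin{equation}\label{eq:x}
x\le N+(\alpha-1)n_\alpha=x_0+(\alpha-1)z .
\end{equation}
If $z>0$, some medium agent writes an excellent review.

For a level $a$ chosen by some agent in $\q$, let $D(a,b)$ be the payment that such an agent receives if she alone switches to level $b$. This is well defined by anonymity. If levels $a<a'$ are both chosen, then
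\begin{equation}\label{eq:D}
D(a,b)\le D(a',b).
\end{equation}
To see this, let $i$ be at level $a$ and $i'$ at level $a'$. After $i$ switches to $b$, lowering $i'$ to $a$ does not decrease the payment of $i$. Exchanging their names then gives the profile in which only $i'$ has switched to $b$.

Let $J_a$ be the set of skills $s>0$ for which $b=a$ maximizes $D(a,b)-sb$. The profile $\q$ remains an equilibrium if each agent $i$ is given any skill in $J_{q_i}$. The set $J_0$ is closed under increasing the skill, and $J_\alpha$ is closed under decreasing it. In every case below, we give all authors of excellent reviews the skill $\eps$.

We will also give the expensive agents a common skill $A\in[\theta,\beta]$. Suppose that, with the new skills, excellent reviews from a set $S$ of cheap and medium agents cost at most $W\le\beta$ in total. There are enough expensive agents for the planner to spend the remainder on their good reviews, so
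\begin{equation}\label{eq:buy}
\qOPT\ge\alpha|S|+\frac{\beta-W}{A}-1 .
\end{equation}
The members of $S$ with skill $\eps$ cost at most $\alpha N\eps=\theta$ together.

\paragraph{Case 1: $\theta\in J_0$.}
Set $A=\theta$. Let $S$ consist of the cheap agents and the authors of excellent reviews. Then~\eqref{eq:buy} with $W=\theta$ gives $\qOPT\ge\alpha|S|+\beta/\theta-2$.

If $x\le x_0$, then by~\eqref{eq:id} we have $\alpha|S|+\beta/\theta\ge\alpha^2M+x_0=Rx_0\ge Rx$.

If $x>x_0$, then $z>0$ by~\eqref{eq:x}. A medium agent writes an excellent review, so every excellent review is paid at least $\alpha\theta$. Let $b_1$ and $b_2$ be the numbers of cheap and medium agents who write good reviews. Each of the latter is paid at least $\theta$, so $\beta/\theta\ge\alpha n_\alpha+b_2$. Also $|S|\ge n_\alpha+b_1$. Since $\alpha\ge2$,
\[
\alpha|S|+\beta/\theta\ge2\alpha n_\alpha+\alpha b_1+b_2\ge2x-b_2\ge Rx,
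\]
where the last step uses $b_2\le(\alpha-1)M=(2-R)x_0\le(2-R)x$. So~\eqref{eq:goal} holds in Case~1.

\paragraph{Case 2: $\theta\notin J_0$.}
Then $\eps\notin J_0$ as well, so all $N$ cheap and medium agents write a review. Define
\[
A=\begin{cases}D(1,1)&\text{if }n_1>0,\\ D(\alpha,\alpha)-(\alpha-1)\theta&\text{if }n_1=0,\end{cases}
\qquad
\gamma=\begin{cases}\dfrac{D(\alpha,\alpha)-A}{\alpha-1}&\text{if }n_\alpha>0,\\[1ex] 0&\text{if }n_\alpha=0.\end{cases}
\]
We claim that $A\in J_0$, and that $\gamma$ is at least the original skill of every author of an excellent review.

Suppose first that $n_1>0$, and let $s$ be the skill of an author of a good review. Then $s\le A$. By~\eqref{eq:D} and her equilibrium condition,
\[
D(0,1)\le A,\qquad D(0,\alpha)\le D(1,\alpha)\le A+(\alpha-1)s\le\alpha A,
\]
so $A\in J_0$. An author of an excellent review with skill $s'$ has
\[
D(\alpha,\alpha)-\alpha s'\ge D(\alpha,1)-s'\ge A-s',
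\]
so $\gamma\ge s'$.

Suppose next that $n_1=0$. Then $\gamma=\theta$, and the medium agents write excellent reviews. Their equilibrium conditions give $D(\alpha,1)\le A$ and $A\ge\theta$. By~\eqref{eq:D}, $D(0,1)\le A$ and $D(0,\alpha)\le A+(\alpha-1)\theta\le\alpha A$. This proves the claim.

Since $A\in J_0$ and $\theta\notin J_0$, we have $A>\theta$. Adding up the payments at $\q$ gives
\begin{equation}\label{eq:budget}
\beta\ge NA+(\alpha-1)\gamma n_\alpha\ge NA .
\end{equation}
Give the expensive agents the skill $A$, and let $S$ contain all $N$ other agents.

\paragraph{Case 2a: $z<0$.}
A cheap agent writes a good review, so $\eps\in J_1$. We may therefore give every agent in $S$ the skill $\eps$. By~\eqref{eq:buy} with $W=\theta$, and by~\eqref{eq:budget}, \eqref{eq:id} and~\eqref{eq:x},
\[
\qOPT\ge(\alpha+1)N-2=Rx_0-2\ge Rx-2.
\]

\paragraph{Case 2b: $z\ge0$.}
Now $n_\alpha>0$, so $\gamma\ge\eps$. Replace the skill $s$ of each author of a good review by $\min\{s,\gamma\}$. If her skill changes, staying yields $A-\gamma>A-s\ge0$, while an excellent review yields
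\[
D(1,\alpha)-\alpha\gamma\le D(\alpha,\alpha)-\alpha\gamma=A-\gamma.
\]
So $\q$ remains an equilibrium. These new skills are at most $\gamma'=\min\{\theta,\gamma\}$, and we can take $W=\theta+\alpha n_1\gamma'$. Since $n_1=(\alpha-1)M-z$, we have $(\alpha-1)n_\alpha-\alpha n_1=(2\alpha-1)z$. Hence~\eqref{eq:budget} gives
\[
\beta-W\ge NA+(2\alpha-1)z\gamma'-\theta\ge0,
\]
and~\eqref{eq:buy} gives
\[
\qOPT\ge(\alpha+1)N+(2\alpha-1)z\,\frac{\gamma'}{A}-2 .
\]
If $z>0$, the claim gives $\gamma\ge\theta$. Then $\gamma'=\theta$, and~\eqref{eq:budget} gives $NA\le\beta-\alpha(\alpha-1)\theta M=N$, so $A\le1$. Thus $z\gamma'/A\ge z\theta$, which also holds when $z=0$. By~\eqref{eq:id} and~\eqref{eq:x},
\[
\qOPT\ge Rx_0+R(\alpha-1)z-2\ge Rx-2 .\qedhere
\]
\end{proof}

Dropping anonymity and monotonicity can gain only a little.

\begin{proposition}\label{prop:all}
Consider one proposal and qualities $\{0,1,\alpha\}$ with $\alpha\ge2$. If any mechanism has PoA at most $\rho$ up to the additive term $c$, then $\rho\ge2-1/\alpha$ and $c\ge\alpha-\rho$.
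\end{proposition}

\begin{proof}
Take $\beta=M$, $T=1$ and $2M$ agents with skill $1$. Nobody has time for an excellent review, and an equilibrium has $x\le M$ good reviews. Lower the skills of their authors to some $\sigma\in(1/\alpha,1)$. The strategy sets do not change, and the profile remains an equilibrium. Now $\qOPT\ge x+M-\sigma x-1$, so
\[
M-1-c\le(\rho-1+\sigma)x\le(\rho-1+\sigma)M .
\]
Letting $M\to\infty$ and then $\sigma\to1/\alpha$ gives $\rho\ge2-1/\alpha$.

For the second bound, take $T=\beta$ and one agent with skill $\beta/\alpha$. An excellent review gives her utility at most $0$, so some equilibrium has quality at most $1$. Since $\qOPT=\alpha$, we get $\alpha\le\rho+c$.
\end{proof}

By~\eqref{eq:gaps}, the factor $R$ exceeds $2-1/\alpha$ by less than $2/\alpha^2$. The additive term $(R-1)\alpha$ exceeds $\alpha-R$ by $R-\alpha(2-R)<2$.

\subsection{The General Case of Many Qualities}\label{sec:general}

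Lemma~\ref{lem:charge} also gives guarantees for richer strategy sets.

\begin{theorem}\label{thm:general}
Take any quality levels, and let $R\le2$ be as in Section~\ref{sec:scores}. Every equilibrium $\q$ of the harmonic mechanism satisfies:
\begin{enumerate}
\item[(a)] $\qOPT\le2\cdot\Qual(\q)+(R-1)Q$, if $m=1$ and $T$ is arbitrary;
\item[(b)] $\qOPT\le R\cdot\Qual(\q)+(R-1)Qm$, if $m$ is arbitrary and $T\ge B$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (a) follows from Lemma~\ref{lem:charge}, since $C_i\le2q_i$ for every agent. In part (b), a strategy that violates~\eqref{eq:time} costs more than $B$ and so has negative utility. Hence $\q$ remains an equilibrium when the time limit is removed, and this removal can only increase $\qOPT$. Both the game and the optimum then split into $m$ single-proposal instances with no blocked agents. Apply Lemma~\ref{lem:charge} to each and add the bounds.
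\end{proof}

For the levels $\{0,1,\dots,Q\}$ we have $1/R=1-(1+1/Q)^{-Q}$, which tends to $1-1/e$.

\begin{remark}
Some assumption on $T$ is needed in part (b). Take qualities $\{0,1\}$, $\beta=1$, $T=1/2$ and an integer $M\ge2$. There are $M^2$ agents. Each has skill $1/2$ for a proposal of her own and skill $1/M^2$ for each of $M$ common proposals. All other skills exceed $T$. The common proposals alone give $\qOPT\ge M^3$.

Run the proportional mechanism, which here equals the harmonic one, with budget $kB$ for any $k\ge1$. Each agent can secure utility $k-1/2\ge k/2$ from her own proposal, which takes all her time. The common proposals pay at most $kM$ in total, so at most $2M$ agents review them at an equilibrium. Every equilibrium thus has quality at most $3M^2$, while $m=M^2+M$. So the proportional mechanism has no constant quality guarantee for multiple proposals, even with a larger budget and an additive term of $O(m)$. This answers a question of~\cite{BKLO}.
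\end{remark}

\section{Multiple Proposals: The Coverage Objective}\label{sec:coverage}

We now take any number of proposals and qualities $\{0,1\}$, so that a strategy is a set of proposals. A \emph{sharing rule} with budget $kB$ is a function $r\ge0$ with $t\cdot r(t)\le k\beta$ for all integers $t\ge1$. When a proposal has $t$ reviewers, each of them receives $r(t)$. The proportional mechanism is the rule $r(t)=k\beta/t$.

\subsection{Existence of Pure Nash Equilibria}

Let $n_j$ be the number of reviewers of proposal $j$. Under any sharing rule, a deviation changes Rosenthal's function~\cite{Ros}
\[
\sum_j\sum_{t=1}^{n_j}r(t)-\sum_{i,j}s_{ij}q_{ij}
\]
by exactly the change in the deviator's utility. So an equilibrium always exists, as in Theorem~3 of~\cite{BKLO}.

\subsection{Coverage Approximation Guarantees}

An agent maximizes payment minus cost, so she may prefer a set of proposals that pays less than the set the planner would give her. The proof of Theorem~4 in~\cite{BKLO} limits this shortfall to the cost of one review. We observe that it disappears when all payments lie on a coarse enough grid.

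\begin{lemma}\label{lem:grid}
Suppose that all values of a sharing rule are integer multiples of some $\Delta>\beta$. Consider an equilibrium in which agent $i$ reviews the set $A$. Let $y_j$ be her payment for reviewing $j$, given the strategies of the others. If $O$ is a set with $\sum_{j\in O}s_{ij}\le T$ and $s_{ij}\le\beta$ for all $j\in O$, then $\sum_{j\in A}y_j\ge\sum_{j\in O}y_j$.
\end{lemma}

\begin{proof}
Write $y(X)$ and $s(X)$ for her total payment and cost on a set $X$. We may delete from $O$ every $j$ with $y_j=0$. If $O\subseteq A$, we are done. Otherwise pick $j\in O\setminus A$. Since $y_j\ge\Delta>s_{ij}$, adding $j$ to $A$ would be profitable, so it must violate the time limit. Thus $s(A)+s_{ij}>T\ge s(O)$. Switching to $O$ is not profitable, so
\[
y(A)\ge y(O)+s(A)-s(O)>y(O)-s_{ij}>y(O)-\Delta .
\]
Both $y(A)$ and $y(O)$ are multiples of $\Delta$, so $y(A)\ge y(O)$.
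\end{proof}

For an integer $d\ge1$, let $E_d=\sum_{t=1}^d1/t!$. The first values are $1$, $3/2$, $5/3$ and $41/24$, and $E_d$ increases to $e-1$.

\begin{theorem}\label{thm:cov}
Write $E_d=\mu/\nu$ in lowest terms. For every $k>\mu$, some sharing rule has $\PoA_k\le1+1/E_d$. In particular, the factors $2$, $5/3$ and $8/5$ are achieved for $k>1$, $k>3$ and $k>5$ respectively.
\end{theorem}

\begin{proof}
We truncate Gairing's weights~\cite{Gai} and scale them to integers. For $t\ge1$ let
\[
F(t)=\nu\,(t-1)!\sum_{\tau=t}^{d}\frac1{\tau!},
\]
which is $0$ for $t>d$. Then $F(1)=\mu$, and $tF(t)-F(t+1)=\nu$ for $1\le t\le d$. By induction, every $F(t)$ is an integer. The function $F$ is non-increasing, since $t!/\tau!\le(t-1)!/(\tau-1)!$ for $\tau>t$. For $t\le d$ it follows that $tF(t)=\nu+F(t+1)\le\nu+F(2)=\mu$. So for all $t\ge1$,
\begin{equation}\label{eq:F}
tF(t)\le\mu\qquad\text{and}\qquad tF(t)-F(t+1)\le\nu .
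\end{equation}
Let $\Delta=k\beta/\mu>\beta$ and $r(t)=\Delta F(t)$. By~\eqref{eq:F}, this is a sharing rule with budget $kB$.

Fix an equilibrium in which agent $i$ reviews $A_i$, and let $C$ be the set of covered proposals. Let $K$ be the set covered by an optimal profile. Assign each proposal in $K$ to one of its reviewers in that profile, and let $O_i$ be the set assigned to $i$. Lemma~\ref{lem:grid} applies to $O_i$. Since $F$ is non-increasing, $y_j\ge\Delta F(n_j+1)$ for all $j$, and so
\[
\sum_{j\in A_i}F(n_j)\ge\sum_{j\in O_i}F(n_j+1).
\]
Summing over the agents gives
\[
\sum_{j\in C}n_jF(n_j)\ge\mu\,|K\setminus C|+\sum_{j\in K\cap C}F(n_j+1).
\]
By~\eqref{eq:F}, we get $\mu|K\setminus C|\le\nu|K\cap C|+\mu|C\setminus K|$. Therefore
\[
|K|\le\Bigl(1+\frac\nu\mu\Bigr)|K\cap C|+|C\setminus K|\le\Bigl(1+\frac1{E_d}\Bigr)|C|.\qedhere
\]
\end{proof}

The first three rules are proportional to $(1,0,\dots)$, $(3,1,0,\dots)$ and $(5,2,1,0,\dots)$. We finish by showing that their factors and their budget thresholds are exact.

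\begin{theorem}\label{thm:covlower}
Every sharing rule has $\PoA_1=\infty$. It has $\PoA_k\ge2$ if $k\le3$, $\PoA_k\ge5/3$ if $k\le5$, and $\PoA_k\ge8/5$ if $k\le7$. For every $k$, it has $\PoA_k>e/(e-1)$.
\end{theorem}

\begin{proof}
Set $\beta=T=1$ and $\kappa=\lceil k\rceil-1$. Let $d\ge0$ be the least integer with $r(d+1)\le1$. Since $r(t)\le k/t$, we have $d\le\kappa$. All skills not specified below exceed $T$. The instances have size bounded in terms of $k$. We can therefore fix $n$ and $m$ in advance and pad with unusable agents and proposals, so the argument also covers rules that depend on $n$ and $m$.

If $d=0$, take one agent with skill $1$ for one proposal. Writing nothing is an equilibrium, so $\PoA_k=\infty$. This includes the case $k=1$. Now let $d\ge1$, and choose $\eps>0$ with $\kappa\eps<1$ and $\eps\le r(d)-1$.

\paragraph{First instance.}
We use layers, in the spirit of~\cite{Gai}. For $0\le t\le d$, layer $t$ contains $d!/t!$ proposals. Each proposal in layer $t$ has $t$ agents of its own, with skill $\eps$ for it. For $t\ge1$, match the $d!/(t-1)!$ agents of layer $t$ bijectively to the proposals of layer $t-1$, and give each skill $1$ for her match. One extra agent has skill $1$ for the only proposal in layer $d$.

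Let the agents of the layers review their own proposals, and let the extra agent write nothing. An agent in layer $t$ has utility $r(t)-\eps>0$. She has no time for both of her proposals, and moving to her match would give $r(t)-1$. The extra agent would get $r(d+1)-1\le0$. This is an equilibrium that covers $d!E_d$ proposals. The matching and the extra agent cover all $d!(1+E_d)$ proposals within the budget. Hence $\PoA_k\ge1+1/E_d>e/(e-1)$.

\paragraph{Second instance.}
There are $\kappa$ common proposals and $d$ active agents. Each active agent has skill $\eps$ for every common proposal, and skill $1$ for a proposal of her own. For each common proposal, one further agent has skill $1$ for it.

Let the active agents review all common proposals, and let the others write nothing. An active agent has utility $\kappa(r(d)-\eps)\ge\kappa\ge r(1)-1$. So she gains nothing by moving to her own proposal, which takes all her time, and she loses by dropping reviews. The others would get $r(d+1)-1\le0$. This equilibrium covers $\kappa$ proposals, while the planner covers all $\kappa+d$. Hence $\PoA_k\ge1+d/\kappa$.

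\medskip
Together the instances give $\PoA_k\ge1+\max\{1/E_d,\ d/\kappa\}$. If $k\le3$, then $\kappa\le2$, and the bound is at least $2$ both for $d=1$ and for $d\ge2$. If $k\le5$, then $\kappa\le4$, and it is at least $5/3$ for $d\le2$ and at least $7/4$ for $d\ge3$. If $k\le7$, then $\kappa\le6$, and it is at least $8/5$ for $d\le3$ and at least $5/3$ for $d\ge4$.
\end{proof}

\section{Conclusion and Future Directions}

For one proposal with good and excellent reviews, we determined the best factor that an anonymous and monotone mechanism can guarantee up to an additive term. For unrestricted mechanisms, the small gap between $2-1/\alpha$ and $R$ remains open. With more quality levels, we do not know whether the factor in Theorem~\ref{thm:general}(b) is optimal, or whether it can be achieved for one proposal under every time limit. For coverage, the best sharing rule is open for $k>7$. Finally, our two objectives are served by different mechanisms. It would be useful to know whether moving budget between proposals allows one mechanism to approximate both when time is scarce.

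\end{document}
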